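# Identification of Well-Conditioned Switched ARX Systems with Many Modes via White and Burst Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the identification of an exponentially stable switched ARX system with $n$ coefficients per mode from one trajectory. The switching signal is hidden and independent of the input. Each mode is active for a fraction at least $\alpha$ of the time, and no dominant mode or dwell time is required. For white Gaussian inputs, we assume separated modes, uniformly well-conditioned regressor covariances and quasi-polynomially small noise. All modes are then recovered, exactly if there is no noise, at a cost whose exponent in $n$ is $O(\log(2/\alpha))$. For the algebraic method this exponent is linear in the number of modes. We then consider systems in which one input enters without zeros and the map from inputs to regressors is well conditioned. For these we design an open-loop burst input under which all modes are recovered to accuracy $\varepsilon$, with time and data polynomial in $n$, $1/\alpha$, $\log(1/\varepsilon)$ and the stability constant. This result needs no separation and tolerates bounded noise up to an inverse polynomial multiple of $\varepsilon$.

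**Keywords:** Switched linear systems, system identification, input design, computational complexity, moment tensors

## 1. INTRODUCTION

A switched autoregressive system with exogenous inputs (SARX system) follows, at each instant, one of $s$ linear difference equations with $n$ coefficients. When the active mode is not recorded, the data must be classified and the coefficients estimated together. For arbitrary data this is NP-hard (Lauer (2016)). It is therefore natural to ask which experiments make the problem tractable when both $n$ and $s$ are large.

The algebraic method of Vidal et al. (2003), extended to noisy records by Hojjatinia et al. (2019), works with $\binom{n+s}{s}$ monomials. The sparse optimization method of Bako (2011) and Jiang and Fang (2015) needs only linear programming. However, its uniform recovery conditions require every mode to outnumber all rarer modes together, so the rarest mode has share at most $2^{1-s}$. Jiang and Fang (2015) use independent Gaussian regressors to meet their balance condition. They observe that SARX systems violate this assumption, and they single out input design as the remaining obstacle.

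More is known for static models. For independent standard Gaussian regressors, the dependence on $s$ was reduced to subexponential by Chen et al. (2020), to quasi-polynomial by Diakonikolas and Kane (2020), and to polynomial by Cao et al. (2026). Li and Liang (2018) and Anderson et al. (2024) allow one unknown covariance per component, at a cost at least exponential in $s$. These results do not cover SARX systems. There the covariance of a regressor depends on the entire hidden switching history, and may be different at every sample.

In this paper we treat the dynamic problem. The system is exponentially stable, the switching is independent of the input, and each mode has share at least $\alpha$. The contributions are as follows, with polynomial factors in the stability constant and the inverse failure probability omitted.

- Under white Gaussian input, suppose all regressor covariances lie between $\kappa^{-1}I$ and $\kappa I$, the modes are $\Delta$-separated, and the noise is quasi-polynomially small. Then the system is identified at cost $(ne^{\kappa^8})^{O(\log(2/\alpha))}\log^{O(1)}(2/\Delta)$ (Theorem 11). For equal shares, the exponent of $n$ falls from order $s$ to order $\log s$.
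- Suppose one input enters without zeros and the map from inputs to regressors has squared singular values in $[\kappa^{-1},\kappa]$. Then a burst input gives accuracy $\varepsilon$ at cost $(n\log(2/\varepsilon))^{O(1)}(2/\alpha)^{O(\log 2\kappa)}$, with no separation (Theorem 17). For fixed $\kappa$, both the cost and the noise gain are polynomial in $n$ and $1/\alpha$.
- In both settings, for separated modes and sufficiently small noise, the final estimate equals the oracle least squares estimate on the samples used.

The idea behind the burst input is causal. The regressor $k$ steps after a rest is shaped only by coefficients of lag less than $k$. Once those are known, we can decode the hidden history, compute the covariance of each individual sample, and learn the coefficients of lag $k$.

Several tools are borrowed. Descent on a Fourier statistic is due to Chen et al. (2020). Sum-of-squares moment bounds are from Hopkins and Li (2018) and Kothari et al. (2018), and Lemma 6 is a variant of the Gaussian rounding of Barak et al. (2015). The nested subspaces of Lemma 14 come from Liu and Li (2022) and Diakonikolas and Kane (2025). Lemmas 14 and 15 are a counterpart, for sample-dependent covariances, of the static result of Cao et al. (2026). Growing a list one coordinate at a time goes back to Goldreich and Levin (1989).

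Section 2 formulates the problem, and Section 3 proves four lemmas common to both approaches. White inputs are treated in Section 4 and burst inputs in Section 5. Section 6 concludes.

**Notation:** We write $\mathbf i=\sqrt{-1}$. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm of the entries. A real tensor $A$ of order $j$ is identified with its multilinear form, and $A(z)=A(z,\dots,z)$. Scalars are tensors of order zero. A polynomial is SOS if it is a sum of squares. The Hausdorff distance is $d_H$. The constants $C,C_1,C_2,C_3$ and those in $O(\cdot)$ are absolute. Time is counted in real arithmetic, with exact elementary functions, Gaussian sampling and polynomial-cost symmetric eigendecomposition.

## 2. PROBLEM FORMULATION

Consider the system

$$
y(t)=c_{\sigma(t)}v(t)+\sum_{l=1}^{n_a}a_{\sigma(t),l}\,y(t-l)+\sum_{l=1}^{n_b}b_{\sigma(t),l}\,u(t-l)+e(t)=\theta_{\sigma(t)}^T\varphi(t)+e(t). \tag{1}
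$$

Here $u,v$ are scalar inputs and $\varphi(t)\in\mathbb R^n$. Either input may be absent, and omitting $v$ gives the usual single-input SARX model. Since $v$ enters through a single coefficient, we call it a *zero-free input*.

The switching signal $\sigma:\mathbb Z\to\{1,\dots,s\}$ is an unknown deterministic sequence. Random switching independent of the inputs is covered by conditioning. All signals vanish for $t\le0$. The noise satisfies $|e(t)|\le\rho$ and may depend arbitrarily on the inputs. We wish to estimate $\{\theta_1,\dots,\theta_s\}$ from the record on $1\le t\le N$, with failure probability at most $\delta\in(0,1)$.

**Assumption 1.** (Shares). Mode $i$ is active at $\alpha_iN$ of the times $1,\dots,N$, where $\alpha_i\ge\alpha$.

Let $f(t)$ be the sum of the input terms in (1). Define the impulse response $h$ along $\sigma$ by

$$
y(t)=\sum_{l\ge0}h(t,l)\,[f(t-l)+e(t-l)].
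$$

**Assumption 2.** (Stability). For some $H\ge1$, we have $\|\theta_i\|\le H$ and $|h(t,l)|\le He^{-l/H}$ for all $i,t,l$.

In particular, $\sum_l|h(t,l)|\le2H^2$. The orders, $s$, and the bounds $\alpha,H$ are known, as are the bounds $\kappa,\Delta$ below whenever they are assumed. Throughout,

$$
m=\text{the least even integer with }2^m\ge4/\alpha .
$$

Thus $m=O(\log(2/\alpha))$ and $2^m\ge4s$.

**Example 3.** Let $y(t)=a_{\sigma(t)}y(t-1)+v(t)$ with $a_1=-a_2=1/5$ and white $v$. The correlation of $y(t-l)$ and $y(t-l-1)$ has the sign of $a_{\sigma(t-l)}$. So two modes already allow $2^{n_a-1}$ different covariances for a window of $n_a$ outputs.

## 3. SAMPLING, ESTIMATION AND ROUNDING

We first extract almost independent samples from one trajectory. Draw $\tau_1,\dots,\tau_K$ independently and uniformly from $\{1,\dots,N\}$. Call these times *spaced* if they all exceed $D$ and differ pairwise by more than $D$.

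Attach to each $j$, independently, a two-sided *reference input*. Given $\tau_j$, its entries are independent, and each is standard Gaussian or zero. Let $y^{[j]}$ be the noise-free response to it along $\sigma$. Suppose that, given spaced times, the applied input is of the same kind and agrees with the $j$-th reference input on $(\tau_j-D,\tau_j]$.

**Lemma 4.** Let $0<\varepsilon_1<1$, $D=2n+\lceil H\log(64nKH^3/(\varepsilon_1\delta))\rceil$ and $N\ge24K^2D/\delta$. With probability at least $1-\delta/4$, the times are spaced and

$$
|y(t)-y^{[j]}(t)|\le2H^2\rho+\varepsilon_1\qquad(1\le j\le K,\ \ \tau_j-n\le t\le\tau_j).
$$

**Proof.** Spacing fails with probability at most $3K^2D/N\le\delta/8$. Condition on spaced times. The noise contributes at most $2H^2\rho$. The two forcing terms $f$ agree on $(\tau_j-D+n,\tau_j]$, and elsewhere their difference has mean absolute value at most $2H$. The remaining contribution therefore has mean absolute value at most $4H^3e^{-(D-2n)/H}$. Apply Markov's inequality to each of the at most $2nK$ pairs $(j,t)$. ∎

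Next we estimate Fourier moments uniformly, so that the same data can be reused adaptively. Let $M\ge\max\{n,4^m\}$ and $0<\varepsilon<1$. Let $(\sigma_j,\varphi_j,y_j,\zeta_j)$, $j\le K$, be independent copies of a random element $(\sigma,\varphi,y,\zeta)$ of $\{1,\dots,s\}\times\mathbb R^d\times\mathbb R\times\mathbb C^d$, where $d\le n$. Assume

$$
\mathbb E(|y|+\|\varphi\|)^2\le M,\qquad \mathbb E|A(\zeta)|^2\le M \tag{2}
$$

for every tensor $A$ of order at most $2m$ and norm at most one. Let $\mathcal C$ be a set of such tensors that has, for each $0<r<1$, an $r$-net of size at most $(2/r)^M$.

Call perturbed data $(\tilde\varphi_j,\tilde y_j,\tilde\zeta_j)$ *admissible* if, for all but $M^{-C_1}K$ indices,

$$
|\tilde y_j-y_j|+\|\tilde\varphi_j-\varphi_j\|\le\varepsilon M^{-C_1},\qquad\|\tilde\zeta_j-\zeta_j\|\le M^{-C_1}.
$$

For $\mathcal A\subseteq\{1,\dots,s\}$, define

$$
\Phi_{x,\lambda}(A)=\operatorname{Re}\mathbb E\big[1_{\{\sigma\in\mathcal A\}}e^{\mathbf i\lambda(y-x^T\varphi)}A(\zeta)\big],
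$$

$$
\hat\Phi_{x,\lambda}(A)=\frac1K\sum_{j:\,\sigma_j\in\mathcal A}\operatorname{clip}\Big(\operatorname{Re}\big[e^{\mathbf i\lambda(\tilde y_j-x^T\tilde\varphi_j)}A(\tilde\zeta_j)\big]\Big),
$$

where $\operatorname{clip}$ is the projection onto $[-4M^2,4M^2]$.

**Lemma 5.** Let $C_1$ be sufficiently large and $K\ge M^{C_1}\log(2/\varepsilon)$. With probability at least $1-1/M$,

$$
|\hat\Phi_{x,\lambda}(A)-\Phi_{x,\lambda}(A)|\le1/M \tag{3}
$$

simultaneously for all admissible data, all $\mathcal A$, all $A\in\mathcal C$, $\|x\|\le M$ and $0\le\lambda\le M/\varepsilon$.

**Proof.** By (2), clipping changes the mean of an unperturbed summand by at most $1/(4M)$.

Let $W_A(\zeta)$ be the sum, over all subsets of the arguments of $A$, of the norm of the tensor obtained by inserting $\zeta$ in those arguments. Applying (2) to slices of $A$ gives $\mathbb EW_A\le4^m\sqrt M$. By multilinearity, a nonexceptional perturbation changes a summand by at most

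$$
\min\{8M^2,\ M^{2-C_1}W_A(\zeta_j)\}. \tag{4}
$$

The exceptional indices change the average by at most $8M^{2-C_1}$. It is therefore enough that the averages of (4) and of the clipped unperturbed summands be uniformly within $1/(8M)$ of their means.

Both families are bounded by $8M^2$. They are Lipschitz in $(\lambda,\lambda x,A)$ with constant $O(\Lambda)$, where $\Lambda=(1+|y|+\|\varphi\|)(1+\|\zeta\|)^{2m}$. By (2), $\mathbb E\|\zeta\|^{2j}\le n^jM$ for $j\le 2m$, so $\mathbb E\Lambda\le M^{O(m)}$. By Markov's inequality, the sample mean of $\Lambda$ is also at most $M^{O(m)}$, except with probability $1/(2M)$.

Hence a net of mesh $M^{-O(m)}$ suffices. The logarithm of its size, including the choice of $\mathcal A$, is at most $M^{O(1)}\log(2/\varepsilon)$. Hoeffding's inequality and a union bound finish the proof. ∎

To *round* a tensor $T$ of order $m$, choose $j\in\{1,\dots,m\}$ uniformly, draw independent standard Gaussian vectors $z_l$, and form the vector

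$$
X=T(z_1,\dots,z_{j-1},\,\cdot\,,z_{j+1},\dots,z_m).
$$

Return $z=\pm X/\|X\|$ with a random sign, or any unit vector if $X=0$.

**Lemma 6.** Suppose $T\ne0$, $\|z_*\|=1$ and $T(z_*)^2\ge\beta^m\|T\|^2$, where $0<\beta\le1$. Then $z^Tz_*\ge\sqrt\beta/2$ with probability at least $e^{-16m/\beta}$.

**Proof.** Put $\Sigma=z_*z_*^T+(\beta/2)(I-z_*z_*^T)$ and

$$
U_j=\langle T,(\Sigma^{\otimes j}\otimes I^{\otimes(m-j)})T\rangle .
$$

Since $U_m\ge T(z_*)^2\ge\beta^mU_0$, some $j$ has $U_j\ge\beta U_{j-1}>0$. Fix this $j$. Let $\mathbb Q$ be the law under which $z_1,\dots,z_{j-1}$ have covariance $(2/\beta)\Sigma$ instead of $I$. Then $\mathbb E_{\mathbb Q}X^T\Sigma X\ge\beta\,\mathbb E_{\mathbb Q}\|X\|^2$, and hence

$$
\mathbb E_{\mathbb Q}(X^Tz_*)^2\ge(\beta/2)\,\mathbb E_{\mathbb Q}\|X\|^2>0 .
$$

So the event $E=\{(X^Tz_*)^2>\beta\|X\|^2/4\}$ carries at least half of $\mathbb E_{\mathbb Q}(X^Tz_*)^2$. A Gaussian polynomial $Y$ of degree $k$ satisfies $\mathbb EY^4\le9^k(\mathbb EY^2)^2$ (Janson (1997), Chapter 5). With $k=m-1$, the Cauchy–Schwarz inequality gives $\mathbb Q(E)\ge2\cdot9^{-m}$.

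Let $Z=\sum_{l<j}(z_l^Tz_*)^2$. Under $\mathbb Q$, $\beta Z/2$ is chi-squared with fewer than $m$ degrees of freedom. Hence

$$
\mathbb Q(Z>24m/\beta)\le(\sqrt2e^{-3})^m\le9^{-m}.
$$

The density of $\mathbb Q$ with respect to the original law is at most $e^{Z/2}$. Thus $E$ has original probability at least $9^{-m}e^{-12m/\beta}$. The choices of $j$ and of the sign cost a factor $1/(2m)$. ∎

The last lemma turns accurate estimates into exact labels.

**Lemma 7.** Suppose $\|\theta_i-\theta_{i'}\|\ge\Delta$ for $i\ne i'$, where $0<\Delta\le1$. Let $(\tau_j,\varphi_j)$, $j\le K$, be i.i.d., with $\tau_j$ uniform. Given $\tau_j$, let $\varphi_j$ be centered Gaussian with covariance between $\kappa^{-1}I$ and $\kappa I$. Put $y_j=\theta_{\sigma(\tau_j)}^T\varphi_j$. Let $K\ge(2n\kappa/(\alpha\delta))^C$ and $\varepsilon\le(\Delta/(HK))^C$, with $C$ sufficiently large.

With probability at least $1-\delta/4$, the following hold whenever $|y(\tau_j)-y_j|+\|\varphi(\tau_j)-\varphi_j\|\le\varepsilon$ for all $j$.

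(a) If $\|x-\theta_i\|\le\varepsilon$, then $|y(\tau_j)-x^T\varphi(\tau_j)|\le\sqrt\varepsilon$ exactly when $\sigma(\tau_j)=i$.

(b) Least squares on the measured samples with $\sigma(\tau_j)=i$ has error at most $2\sqrt\kappa\rho$.

**Proof.** Except with probability $K(\kappa n\sqrt\varepsilon+2s\sqrt{\kappa\varepsilon}/\Delta)\le\delta/8$, we have

$$
\|\varphi_j\|\le\varepsilon^{-1/4},\qquad|(\theta_{\sigma(\tau_j)}-\theta_i)^T\varphi_j|>2\sqrt\varepsilon
$$

for all $j$ and all $i\ne\sigma(\tau_j)$. The measured residual of $x$ differs from $(\theta_{\sigma(\tau_j)}-\theta_i)^T\varphi_j$ by at most $\varepsilon^{3/4}+(H+1)\varepsilon\le\sqrt\varepsilon$. This proves (a).

By Chebyshev's inequality, except with probability $\delta/8$, each mode has $K_i\ge\alpha K/2$ samples, and their Gram matrix $\sum\varphi_j\varphi_j^T$ is at least $K_iI/(2\kappa)$. The measured data matrix then has least singular value at least $\sqrt{K_i}/(2\sqrt\kappa)$. The noise vector has norm at most $\rho\sqrt{K_i}$, which proves (b). ∎

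## 4. WHITE INPUT APPROACH

In this section all input values are independent standard Gaussians, and $v$ may be absent. Let $R(t)$ be the covariance of the noise-free regressor at time $t$ under a two-sided input of this kind.

**Assumption 8.** (Excitation). $\kappa^{-1}I\preceq R(t)\preceq\kappa I$ for all $t$.

**Example 9.** Let $v$ be absent, $n_b\ge 1$, and

$$
\sum_l\max_i|a_{i,l}|+\sum_l\max_i|b_{i,l}-1_{\{l=n_b\}}|\le1/5 .
$$

For every $\sigma$, the map $u\mapsto y$ differs from the delay by $n_b$ steps by at most $1/4$ in $\ell_2$ gain. Since the pure delay gives $R(t)=I$, Assumption 8 holds with $\kappa=2$. Assumption 2 holds with $H=n+1$. Neither constant depends on $s$.

Set

$$
L=(H/\delta)(ne^{\kappa^8})^m,\qquad Q_0=4096\kappa^8m .
$$

We use white reference inputs. They can be coupled with the applied input as in Lemma 4, because spaced windows are disjoint. A reference sample consists of a uniform time $\tau$, a regressor $\varphi\sim\mathcal N(0,R(\tau))$ and $y=\theta_{\sigma(\tau)}^T\varphi$. With an auxiliary $\eta\sim\mathcal N(0,I)$, put

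$$
\zeta=(\sqrt\kappa\,\eta-\mathbf i\varphi)/\sqrt{4\kappa m}.
$$

The algorithm forms $\tilde\zeta$ from the measured regressor in the same way. Chi-squared moments give $\mathbb E\|\zeta\|^{2j}\le(2n)^{2m}$ for $j\le2m$. So (2) holds once $M$ is a large enough power of $L$.

Let $\mathcal A\neq\emptyset$ be the set of modes not yet found. Define a number $F$ and a symmetric tensor $P$ of order $m$ by

$$
F(x,\lambda)=\Phi_{x,\lambda}(1),\qquad P(z)=\Phi_{x,\lambda}(z^{\otimes m})/F(x,\lambda).
$$

With $\mu=\lambda(\theta_{\sigma(\tau)}-x)$ and $q=\mu^TR(\tau)\mu$, we have

$$
F(x,\lambda)=\mathbb E\big[1_{\{\sigma(\tau)\in\mathcal A\}}e^{-q/2}\big]\le\exp\Big(-\frac{\lambda^2}{2\kappa}\min_{i\in\mathcal A}\|\theta_i-x\|^2\Big). \tag{5}
$$

The next lemma shows that a small value of $F$ can always be increased. It does not depend on how many different covariances occur.

**Lemma 10.** Suppose $F(x,\lambda)\le e^{-Q_0}$, and let $\hat P$ be symmetric with $\|\hat P-P\|\le1$. Let $T$ be feasible, and optimal up to an additive error of one, for the following program over symmetric tensors:

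$$
\text{minimize }\|T\|\quad\text{subject to}\quad T(z)+2\|z\|^m-\hat P(z)\ \text{ is SOS}. \tag{6}
$$

Let $z$ be obtained by rounding $T$. With probability at least $e^{-4096\kappa^4m}$,

$$
F\big(x+2\sqrt{m/\kappa}\,z/\lambda,\ \lambda\big)\ge e^2F(x,\lambda).
$$

**Proof.** Write $F(x,\lambda)=e^{-Q}$, $R=R(\tau)$ and $g=R\mu$. Let $\pi$ be the law of $\tau$ reweighted by $1_{\{\sigma(\tau)\in\mathcal A\}}e^{Q-q/2}$.

For a polynomial $p$, completing the square gives

$$
\mathbb E[e^{\mathbf i\mu^T\varphi}p(\varphi)\mid\tau]=e^{-q/2}\,\mathbb E[p(\varphi+\mathbf ig)\mid\tau].
$$

Given $\tau$, the vector $\sqrt\kappa\eta-\mathbf i\varphi$ has the same moment generating function as $\xi\sim\mathcal N(0,\kappa I-R)$. Therefore

$$
P(z)=(4\kappa m)^{-m/2}\,\mathbb E_\pi\big((g+\xi)^Tz\big)^m. \tag{7}
$$

*An upper bound on $\|T\|$.* Put $T_*=(\kappa m)^{-m/2}\mathbb E_\pi g^{\otimes m}$. The nonnegative binary form $2^m(a^m+b^m)-(a+b)^m$ is SOS. So is

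$$
(\kappa m)^{m/2}\|z\|^m-\mathbb E[(\xi^Tz)^m\mid\tau],
$$

because $(m-1)!!\le m^{m/2}$ and $(\kappa I-R)^{\otimes m/2}\preceq\kappa^{m/2}I$. By (7), $T_*(z)+\|z\|^m-P(z)$ is SOS. Viewing $\hat P-P$ as a square matrix shows that $\|z\|^m-(\hat P-P)(z)$ is SOS as well. Hence $T_*$ is feasible.

For $t\ge0$ we have $\pi(q>2Q+2t)\le e^{-t}$. Thus $\mathbb E_\pi q^{m/2}\le(2Q+m)^{m/2}\le(3Q)^{m/2}$. Since $\|g\|^2\le\kappa q$,

$$
\|T\|\le\|T_*\|+1\le2(3Q/m)^{m/2}. \tag{8}
$$

*A direction in which $T$ is large.* Choose a mode $i$ with $\pi(\sigma(\tau)=i)\ge1/s\ge2^{-m}$. Put $\mu_i=\lambda(\theta_i-x)$ and $\bar g=\mathbb E_\pi[g\mid\sigma(\tau)=i]$.

From $e^{-Q}\ge\alpha e^{-\kappa\|\mu_i\|^2/2}$ we obtain $\|\mu_i\|^2\ge Q/\kappa$. Moreover, $\bar g=\bar R\mu_i$ for an average covariance $\bar R\succeq\kappa^{-1}I$. So $\|\bar g\|^2\ge Q/\kappa^3$. For $z_*=\bar g/\|\bar g\|$, Jensen's inequality in (7) gives

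$$
P(z_*)\ge\big(Q/(16\kappa^4m)\big)^{m/2}\ge6 .
$$

Feasibility implies $T(z_*)\ge P(z_*)-3\ge P(z_*)/2$. Together with (8), this shows that Lemma 6 applies with $\beta=1/(256\kappa^4)$. With the stated probability,

$$
\bar g^Tz\ge\|\bar g\|/(32\kappa^2)\ge2\sqrt{\kappa m}.
$$

*The gain.* For $t=2\sqrt{m/\kappa}$, another use of Jensen's inequality yields

$$
\frac{F(x+tz/\lambda,\lambda)}{F(x,\lambda)}=\mathbb E_\pi e^{tg^Tz-t^2z^TRz/2}\ge2^{-m}e^{t\bar g^Tz-\kappa t^2/2}\ge2^{-m}e^{2m}\ge e^2 .\qquad∎
$$

Program (6) is a least squares problem over positive semidefinite Gram matrices, indexed by an orthonormal basis of the symmetric tensors of order $m/2$. The trace of such a matrix is at most the mean of its form at a standard Gaussian vector, which bounds the search region. So (6) can be solved to the required accuracy in time polynomial in $n^m$ and $\log(2+\|\hat P\|)$.

Take

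$$
M=L^{C_2},\qquad\varepsilon=(\Delta/L)^{C_3},\qquad K=\lceil M^{C_1}\log(2/\varepsilon)\rceil ,
$$

choosing first $C_2$ and then $C_3$ sufficiently large. The estimates $\hat F$ and $\hat P$ are computed entrywise from $\hat\Phi$, using the samples not yet removed.

---

**Algorithm 1** White input estimator

**Input:** the data at $K$ independent uniform times

**repeat** $s$ times:

1. Set $x=0$ and $\lambda=1/(H\sqrt\kappa)$.
2. While $\hat F(x,\lambda)<e^{-2Q_0}$, solve (6) and round $T$ independently $K$ times. Replace $x$ by the point $x+2\sqrt{m/\kappa}\,z/\lambda$ with the largest $\hat F$.
3. If $\lambda<\sqrt{6\kappa Q_0}/\varepsilon$, double $\lambda$ and return to step 2.
4. Remove the samples whose residual at $x$ is at most $\sqrt\varepsilon$ in absolute value. Compute their least squares fit.

**Output:** the $s$ fitted vectors

---

**Theorem 11.** Let Assumptions 1, 2 and 8 hold, and let the modes be pairwise at distance at least $\Delta\in(0,1]$. Put $L=(H/\delta)(ne^{\kappa^8})^m$. There is an absolute constant $C$ for which the following holds. If

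$$
N\ge(L\log(2/\Delta))^C,\qquad\rho\le(\Delta/L)^C,
$$

then with probability at least $1-\delta$, Algorithm 1 stops within time $(L\log(2/\Delta))^C$ and classifies all sampled times correctly. After relabeling,

$$
\|\hat\theta_i-\theta_i\|\le2\sqrt\kappa\,\rho\qquad(i=1,\dots,s).
$$

**Proof.** Apply Lemma 4 with $\varepsilon_1=\varepsilon M^{-C_1}/(4n)$. For large $C$, its condition on $N$ holds and $2H^2\rho\le\varepsilon_1$. The measured data are then admissible. Apply Lemma 5 with $\mathcal C$ consisting of the scalar $1$ and the coordinate tensors of order $m$, and apply Lemma 7. All three conclusions hold with probability at least $1-3\delta/4$.

Suppose the remaining samples are exactly those of the modes in $\mathcal A$. We show that the search maintains

$$
F(x,\lambda)\ge e^{-9Q_0}. \tag{9}
$$

Initially $F\ge\alpha e^{-1/2}$, so (9) holds. While it holds, (5) keeps $x$ and all trial points in the ball of radius $M$. Also $\lambda\le M/\varepsilon$. Since $\|P\|\le(2n)^me^{9Q_0}=L^{O(1)}$, inequality (3) gives $|\hat F-F|\le e^{-9Q_0}$ and $\|\hat P-P\|\le1$ for large $C_2$.

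Within step 2 we have $F\le e^{-Q_0}$, so Lemma 10 applies. If one of the $K$ roundings succeeds, the selected point has value at least $e^2F-2e^{-9Q_0}\ge eF$. Hence there are at most $9Q_0$ moves for each $\lambda$.

On leaving step 2, $F\ge e^{-2Q_0}/2$. By (5) and Jensen's inequality, $F(x,2\lambda)\ge F(x,\lambda)^4$. So doubling preserves (9).

There are $O(sQ_0\log(HQ_0/\varepsilon))$ moves in all. Each fails with probability at most $\exp(-Ke^{-4096\kappa^4m})$, so all succeed except with probability $\delta/4$.

At step 4, $F\ge e^{-3Q_0}$, and (5) places $x$ within $\varepsilon$ of a mode in $\mathcal A$. By Lemma 7, exactly the samples of that mode are removed, and their fit has the stated error. This completes the induction. The time bound follows by counting moves. ∎

## 5. BURST INPUT APPROACH

The factor $n^m$ above comes from program (6), which is needed because the covariances are unknown. We now design an input under which they can be computed.

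Assume that $v$ is present. By padding with zero coefficients, and adding a dummy input $u$ if necessary, take $n_a=n_b=p\ge1$, so that $n=2p+1$.

For $0\le k\le p$, let $\theta_i^{(k)},\varphi^{(k)}(t)\in\mathbb R^{2k+1}$ consist of the entries of lag at most $k$. Put $\Theta_k^*=\{\theta_1^{(k)},\dots,\theta_s^{(k)}\}$. Its elements may coincide or be arbitrarily close, even when the full modes are separated.

A *burst of age $k$ ending at $t$* is an input that vanishes except for

$$
w=[v(t),\dots,v(t-k),u(t-1),\dots,u(t-k)]^T\sim\mathcal N(0,I_{2k+1}).
$$

Its noise-free response from rest satisfies

$$
\varphi^{(k)}(t)=G_k(t)w,\qquad y(t)=\theta_{\sigma(t)}^{(k)T}\varphi^{(k)}(t),
$$

where the square matrix $G_k(t)$ depends on the switching history.

**Assumption 12.** (Conditioning). $\kappa^{-1}I\preceq G_p(t)G_p(t)^T\preceq\kappa I$ for all $t$.

By causality, $G_k(t)$ is the restriction of $G_p(t)$ to an invariant coordinate subspace, so it satisfies the same bounds. In time order, $G_p(t)$ is triangular with diagonal entries $1$ and $c_{\sigma(t-l)}$. Hence $|c_i|\ge\kappa^{-1/2}$.

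**Example 13.** Assumption 12 holds if the causal map $(u,v)\mapsto(u,y)$ and its inverse have $\ell_2$ gains at most $\sqrt\kappa$. In particular, it holds with $\kappa=2$ for every $\sigma$ if

$$
\max_i|c_i-1|+\sum_l\max_i|a_{i,l}|+\sum_l\max_i|b_{i,l}|\le1/5 .
$$

The nontrivial rows of $G_k(\tau)^{-1}$ are obtained by solving (1) for $v$. At time $t=\tau-k+l$, with $0\le l<k$, they read

$$
v(t)=\frac1{c_{\sigma(t)}}\Big(y(t)-\sum_{j=1}^l\big[a_{\sigma(t),j}\,y(t-j)+b_{\sigma(t),j}\,u(t-j)\big]\Big). \tag{10}
$$

Only coefficients of lag less than $k$ occur in (10). This is what makes induction on $k$ possible.

In this section, set

$$
L=(nH/\delta)(2\kappa)^m,\qquad M=L^{C_2},\qquad K=\lceil M^{C_1}\log(2/\varepsilon)\rceil .
$$

Assume for now that $\varepsilon\le L^{-C_3}$, again with first $C_2$ and then $C_3$ sufficiently large.

Fix $k$ and write $d=2k+1$. A reference sample is the response to a burst of age $k$ ending at a uniform time $\tau$. With $G=G_k(\tau)$ and an auxiliary $w'\sim\mathcal N(0,I_d)$, define

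$$
\varphi=Gw,\qquad\zeta=G^{-T}(w+\mathbf iw')/\sqrt m .
$$

Distinct monomials in $w+\mathbf iw'$ are orthogonal. For a unit tensor $A$ of order $j\le2m$, this gives

$$
\mathbb E|A(\zeta)|^2\le(2\kappa/m)^jj!\le(4\kappa)^{2m}.
$$

So (2) holds, with no factor $n^m$.

Nonconstant monomials in $w+\mathbf iw'$ also have mean zero. Hence, for a polynomial $P$ and a real vector $\omega$,

$$
\mathbb E[e^{\mathbf i\omega^Tw}P(w+\mathbf iw')]=e^{-\|\omega\|^2/2}P(\mathbf i\omega).
$$

Take $\mathcal A=\{1,\dots,s\}$. Given $x\in\mathbb R^d$ and a radius $r$, put $\lambda=\sqrt{m/\kappa}/r$ and $\mu_i=(\theta_i^{(k)}-x)/(\sqrt\kappa r)$. For tensors $A,B$ of order $j$, we obtain

$$
(-1)^j\Phi_{x,\lambda}(A\otimes B)=\sum_{i=1}^s\pi_iA(\mu_i)B(\mu_i), \tag{11}
$$

where $\pi_i=\mathbb E[1_{\{\sigma(\tau)=i\}}e^{-m\|G^T\mu_i\|^2/2}]$ satisfies

$$
\alpha_i\exp\Big(-\frac{m\|\theta_i^{(k)}-x\|^2}{2r^2}\Big)\le\pi_i\le\alpha_i\exp\Big(-\frac{m\|\theta_i^{(k)}-x\|^2}{2\kappa^2r^2}\Big). \tag{12}
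$$

The switching history now enters only through $s$ positive scalars. In the next two lemmas we assume that the estimates satisfy (3).

**Lemma 14.** Let $\|x\|\le M$ and $r\ge\varepsilon/(10\kappa)$. In time $KL^{O(1)}$ one can compute at most $s$ unit tensors of order $m$, each of which can be rounded in time $L^{O(1)}$, with the following property. If $r/2\le\|\theta_i^{(k)}-x\|\le r$, then one of them satisfies $T(\mu_i/\|\mu_i\|)^2\ge2^{-m}$.

**Proof.** Start with $V_0=\mathbb R$. Suppose $V_{j-1}\subseteq(\mathbb R^d)^{\otimes(j-1)}$ has dimension at most $s$. Let $\Gamma$ be the matrix of the bilinear form (11) in the orthonormal product basis of $V_{j-1}\otimes\mathbb R^d$. It is positive semidefinite and has rank at most $s$. Its symmetric estimate $\hat\Gamma$ has operator norm error at most $sn/M$. Let $V_j$ be spanned by the top $s$ eigenvectors of $\hat\Gamma$, or by all of them if there are fewer.

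By Weyl's inequality, each unit $A\in V_{j-1}\otimes\mathbb R^d$ orthogonal to $V_j$ satisfies

$$
\pi_iA(\mu_i)^2\le2sn/M .
$$

For the mode in question, $\pi_i\ge\alpha e^{-m/2}$ and $\|\mu_i\|^2\ge1/(4\kappa)$. Let $z_*=\mu_i/\|\mu_i\|$, and let $\Pi_j$ be the projection onto $V_j$. Then

$$
\|\Pi_jz_*^{\otimes j}\|^2\ge\|\Pi_{j-1}z_*^{\otimes(j-1)}\|^2-\frac{2sn\,e^{m/2}(4\kappa)^m}{\alpha M}.
$$

For large $C_2$ the last term is at most $1/(2m)$, so $\|\Pi_mz_*^{\otimes m}\|^2\ge1/2$. Some basis tensor of $V_m$ therefore has $T(z_*)^2\ge1/(2s)\ge2^{-m}$.

The bases are stored as $m$ matrices with orthonormal columns, each of size at most $sd\times s$. A basis tensor is evaluated at any list of vectors by $m$ matrix products, so it is never written out. ∎

We let $\mathcal C$ consist of the scalar $1$ and all products $A\otimes B$ that can arise from matrices of these sizes. Up to finitely many choices of shapes and indices, these tensors are $L^{O(1)}$-Lipschitz functions of $O(ms^2n)$ bounded parameters. Thus $\mathcal C$ has the nets required by Lemma 5.

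**Lemma 15.** Let $\varepsilon<r\le H$ and $\ell\ge1$. Suppose $|\Theta|\le s$ and $d_H(\Theta,\Theta_k^*)\le r$. In time $(\ell L)^{O(1)}K$ one can compute a set $\Theta'$ such that, with probability at least $1-se^{-\ell}$,

$$
|\Theta'|\le s,\qquad d_H(\Theta',\Theta_k^*)\le r/2 .
$$

**Proof.** Let $\gamma=\sqrt{11/12}$, and let $J=O(\log2\kappa)$ be the least integer with $\gamma^J\le1/(10\kappa)$.

A *trial* starts at a uniform $x\in\Theta$ and makes $J$ steps, at radii $r_j=\gamma^jr$ for $j=0,\dots,J-1$. At each step it stays in place with probability $1/2$. Otherwise it rounds a uniformly chosen tensor from Lemma 14 to obtain $z$, and moves to $x+r_jz/6$. All points visited have norm at most $6H$.

Fix $i$, and suppose $t=\|\theta_i^{(k)}-x\|\le r_j$. If $t<r_j/2$, staying leaves the distance below $r_{j+1}$. Otherwise Lemmas 14 and 6 apply with $\beta=1/2$. With probability at least $e^{-32m}/(2s)$, the step uses a direction with $z^T\mu_i\ge\|\mu_i\|/3$. The new squared distance is then at most

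$$
t^2-r_jt/9+r_j^2/36\le(11/12)\,r_j^2 .
$$

Put $r'=r/(10\kappa)$. A trial thus ends within $r'$ of $\theta_i^{(k)}$ with probability at least

$$
p_0=s^{-1}\big(e^{-32m}/(2s)\big)^J\ge L^{-O(1)}.
$$

Run $\lceil\ell/p_0\rceil$ trials. Except with probability $se^{-\ell}$, every element of $\Theta_k^*$ has an endpoint within $r'$.

Now take $\lambda=\sqrt{m/\kappa}/r'$ and keep the endpoints with $\hat\Phi_{x,\lambda}(1)\ge\frac34\alpha e^{-m/2}$. By (3), (11) and (12), every endpoint within $r'$ of $\Theta_k^*$ is kept. Conversely, every kept endpoint has

$$
\sum_i\pi_i\ge\tfrac12\alpha e^{-m/2}\ge e^{-3m/2}.
$$

By (12), it lies within $2\kappa r'$ of $\Theta_k^*$.

Let $\Theta'$ be a maximal subset of the kept points with pairwise distances greater than $4\kappa r'$. Then $|\Theta'|\le s$ and $d_H(\Theta',\Theta_k^*)\le5\kappa r'=r/2$. ∎

It remains to compute $\zeta$ from the measurements. This is done in step 1 below.

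---

**Algorithm 2** Burst input estimator

**Experiment:** For each $k=0,\dots,p$, draw $K$ independent bursts of age $k$ ending at uniform times. Apply their sum if all $(p+1)K$ times are spaced, and report failure otherwise.

**for** $k=0,\dots,p$ **do**

1. *Decode.* For each burst of age $k$, ending at $\tau$, and each $l<k$, put $t=\tau-k+l$. Choose $x\in\Theta_l$ minimizing $|y(t)-x^T\varphi^{(l)}(t)|$. Insert these vectors in (10) to estimate $G_k(\tau)^{-1}$, and form $\tilde\zeta$ from this estimate. If a denominator vanishes, set $\tilde\zeta=0$.
2. *Estimate.* Start from $\Theta=\{0\}$ and $r=H$. Apply Lemma 15 repeatedly, with $\ell=K$, halving $r$ until $r\le\varepsilon$. Call the result $\Theta_k$.

**Output:** $\Theta_p$

---

**Lemma 16.** There is an event of probability at least $1-\delta/4$, depending only on the reference samples, on which the following holds for every $k$. Suppose that $d_H(\Theta_l,\Theta_l^*)\le\varepsilon$ for all $l<k$. Suppose also that, at each time in each burst, the measured output and regressor have total error at most $\varepsilon M^{-C_1}$. Then step 1 produces admissible data.

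**Proof.** Consider a burst of age $k$. At its $l$-th time, let $i$ be the active mode and $\varphi$ the truncated reference regressor. Call the burst *bad* if $\|w\|+\|w'\|>\varepsilon^{-1/8}$, or if for some $l<k$ and some mode $i'$,

$$
\|\theta_i^{(l)}-\theta_{i'}^{(l)}\|>\sqrt\varepsilon\quad\text{and}\quad|(\theta_i^{(l)}-\theta_{i'}^{(l)})^T\varphi|\le2\varepsilon^{3/4}.
$$

Given the end time, $\varphi$ is Gaussian with covariance at least $\kappa^{-1}I$. A burst is therefore bad with probability at most $(4n+2ns\sqrt\kappa)\varepsilon^{1/4}$. For large $C_3$, Markov's inequality shows that, except with probability $\delta/4$, at most $M^{-C_1}K$ bursts of each age are bad.

Take a burst that is not bad. If $x\in\Theta_l$ is within $\varepsilon$ of $\theta_{i'}^{(l)}$, its measured residual differs from $(\theta_i^{(l)}-\theta_{i'}^{(l)})^T\varphi$ by at most

$$
\sqrt\kappa\,\varepsilon^{7/8}+(H+1)\varepsilon\le\varepsilon^{3/4}.
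$$

Some element of $\Theta_l$ is within $\varepsilon$ of $\theta_i^{(l)}$, so the least residual is at most $\varepsilon^{3/4}$. The minimizer is within $\varepsilon$ of some $\theta_{i'}^{(l)}$, and that mode must satisfy $|(\theta_i^{(l)}-\theta_{i'}^{(l)})^T\varphi|\le2\varepsilon^{3/4}$. Since the burst is not bad, the minimizer is within $2\sqrt\varepsilon$ of $\theta_i^{(l)}$.

Since $|c_i|\ge\kappa^{-1/2}$, each coefficient in (10) has error $O(H\kappa\sqrt\varepsilon)$. Hence $\|\tilde\zeta-\zeta\|=O(nH\kappa\varepsilon^{3/8})\le M^{-C_1}$. ∎

**Theorem 17.** Let (1) have a zero-free input, and let Assumptions 1, 2 and 12 hold. Put $L=(nH/\delta)(2\kappa)^m$. There is an absolute constant $C$ for which the following holds for every $0<\varepsilon<1$. If

$$
N\ge(L\log(2/\varepsilon))^C,\qquad\rho\le\varepsilon L^{-C},
$$

then with probability at least $1-\delta$, Algorithm 2 run with accuracy $\varepsilon L^{-C_3}$ stops within time $(L\log(2/\varepsilon))^C$. Its output has at most $s$ elements and satisfies

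$$
d_H(\Theta_p,\{\theta_1,\dots,\theta_s\})\le\varepsilon .
$$

**Proof.** Replacing $\varepsilon$ by $\varepsilon L^{-C_3}$ changes only $C$, so let $\varepsilon\le L^{-C_3}$ denote the working accuracy. Apply Lemma 4 to all $(p+1)K$ bursts, with $\varepsilon_1=\varepsilon M^{-C_1}/(4n)$. For large $C$, this gives the measurement accuracy required by Lemma 16. Apply Lemma 5 to the reference samples of each age. These events and that of Lemma 16 hold together with probability at least $1-3\delta/4$.

We prove $d_H(\Theta_k,\Theta_k^*)\le\varepsilon$ by induction on $k$. Given the claim for all smaller ages, Lemma 16 makes the data of age $k$ admissible. For $k=0$ there is nothing to decode. Lemma 5 is uniform over admissible data, so (3) holds regardless of how the earlier lists depend on the noise or on other bursts.

Initially $d_H(\{0\},\Theta_k^*)\le H$. After $O(\log(2H/\varepsilon))$ applications of Lemma 15, the claim follows for $k$. Every age ends at the same accuracy $\varepsilon$, so errors do not accumulate with the order of the system.

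Lemma 15 is used $O(n\log(2H/\varepsilon))$ times. Each use fails with probability at most $se^{-K}$, for a total of at most $\delta/4$. The time bound follows from the same count. ∎

**Corollary 18.** Let (1) have a zero-free input and satisfy Assumptions 1 and 2.

(a) Suppose Assumption 12 holds and the modes are $\Delta$-separated, with $0<\Delta\le1$. If $N\ge(L\log(2/\Delta))^C$ and $\rho\le(\Delta/L)^C$, then with probability at least $1-\delta$ every mode is recovered with error at most $2\sqrt\kappa\rho$, in time $(L\log(2/\Delta))^C$. In particular, noise-free recovery is exact.

(b) If $|c_i|\ge1/H$ for all $i$, no further conditioning assumption is needed. Theorem 17 holds with $L=(2nH)^{O(m)}/\delta$.

**Proof.** For (a), apply Theorem 17 with failure probability $\delta/2$ and with $\varepsilon$ a sufficiently high power of $\Delta/L$. Then apply Lemma 7 to the bursts of age $p$. For (b), the entries of $G_p$ are at most $2H^3$ in absolute value. By (10), those of $G_p^{-1}$ are at most $H^2$. So Assumption 12 holds with $\kappa=4n^2H^6$. ∎

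## 6. CONCLUSIONS

For stable, well-conditioned SARX systems with exogenous switching and small noise, identification requires neither a dominant mode nor effort exponential in the number of modes. When the modes have comparable shares, white Gaussian input gives quasi-polynomial time for separated modes. If a zero-free input is available, bursts give polynomial time without separation.

The results are complexity bounds. Their exponents are large, and we have not tested the algorithms numerically. The proofs use the independence of switching and input, so they do not cover piecewise affine systems. We also do not obtain polynomial time for general single-input systems with zeros, or for white input. Both questions remain open here.

## REFERENCES

Anderson, P., Bafna, M., Buhai, R.-D., Kothari, P.K., and Steurer, D. (2024). Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.

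Bako, L. (2011). Identification of switched linear systems via sparse optimization. *Automatica*, 47(4), 668–677.

Barak, B., Kelner, J.A., and Steurer, D. (2015). Dictionary learning and tensor decomposition via the sum-of-squares method. In *Proc. STOC*.

Cao, Y., Qi, H., and Wang, H. (2026). Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

Chen, S., Li, J., and Song, Z. (2020). Learning mixtures of linear regressions in subexponential time via Fourier moments. In *Proc. STOC*.

Diakonikolas, I. and Kane, D.M. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. In *Proc. FOCS*.

Diakonikolas, I. and Kane, D.M. (2025). Implicit high-order moment tensor estimation and learning latent variable models. In *Proc. FOCS*.

Goldreich, O. and Levin, L.A. (1989). A hard-core predicate for all one-way functions. In *Proc. STOC*.

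Hojjatinia, S., Lagoa, C.M., and Dabbene, F. (2019). Identification of switched autoregressive and switched autoregressive exogenous systems from large noisy data sets. arXiv:1908.11713.

Hopkins, S.B. and Li, J. (2018). Mixture models, robustness, and sum of squares proofs. In *Proc. STOC*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Jiang, W. and Fang, H.-T. (2015). Identification of switched linear systems via sparse optimization. *IFAC-PapersOnLine*, 48(28), 680–685.

Kothari, P.K., Steinhardt, J., and Steurer, D. (2018). Robust moment estimation and improved clustering via sum of squares. In *Proc. STOC*.

Lauer, F. (2016). On the complexity of switching linear regression. *Automatica*, 74, 80–83.

Li, Y. and Liang, Y. (2018). Learning mixtures of linear regressions with nearly optimal complexity. In *Proc. COLT*.

Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. In *Proc. STOC*.

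Vidal, R., Soatto, S., Ma, Y., and Sastry, S. (2003). An algebraic geometric approach to the identification of a class of linear hybrid systems. In *Proc. 42nd IEEE Conf. Decision and Control*, 167–172.
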